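\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\gK}{\mathcal K}
\newcommand{\gL}{\mathcal L}
\newcommand{\gF}{\mathcal F}
\newcommand{\gX}{\mathcal X}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\|#1\|_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Rates for Asynchronous TD Learning\\ with Adaptively Collected Data}
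\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze tabular temporal-difference (TD) learning on one trajectory when the
behavior and target policies may depend on the whole past, including the current
estimates. This covers importance-weighted TD learning, SARSA, Expected SARSA and
Q-learning, with no stationarity or mixing assumption. Let $H=(1-\gamma)^{-1}$, let
$\varrho$ bound the importance weights, and let $\kappa$ bound the relative entropy
of the target policy with respect to the behavior policy. We prove that the sampling
error at step size $\eta$ is
\[
 \tO\Bigl(H\sqrt{\varrho\eta\,(1+H\kappa)}\Bigr),
\]
and that the initial table is forgotten after $\tO(H/\eta)$ visits to each entry,
spread over $\tO(\sqrt{H(1+H\kappa)})$ rounds of coverage. The single quantity
$H\kappa$ thus interpolates between the cubic sample complexity of TD learning and
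the quartic one of Q-learning. In particular, maximization bias accumulates over the
horizon only off-policy. SARSA with any exploration rule overestimates $Q^\star$ by
$\tO(H\sqrt\eta)$, and Q-learning with exploration rate $\beta$ overestimates it by
$\tO(H\sqrt{\eta(1+\beta H)})$. Conversely, off-policy evaluation of a fixed policy
by constant-step TD learning, which is minimax optimal under fixed behavior, needs
$\Omega(\kappa H^4/\varepsilon^2)$ transitions on a two-state problem once the
behavior leans toward the greedy action. Three constructions show that the dependence
on $H$, $\kappa$ and $\beta$ is sharp up to logarithms. The upper bounds come from an
exponential potential whose increments cancel along a trajectory, up to a defect
bounded by a relative entropy.
\end{abstract}

\section{Introduction}

TD methods estimate discounted values by moving one entry of a table toward a
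bootstrapped target after each transition \citep{sutton1988}. In use, the table also
steers the agent. Actions are chosen greedily or nearly so, and the noise in the
estimates decides which entries are updated next. The sharp sup-norm theory excludes
this feedback, because it assumes a behavior policy fixed in advance.

Under that assumption the picture is precise. \citet{peng2026td} proved that
importance-weighted TD learning evaluates a fixed policy to accuracy $\varepsilon$ from
\begin{equation}\label{eq:peng}
 \tO\Bigl(\frac{\varrho H^3}{\mu_{\min}\varepsilon^2}+\mathfrak h_\star\Bigr)
\end{equation}
transitions, and that this is minimax optimal. Here $\mu_{\min}$ is the smallest
stationary probability and $\mathfrak h_\star$ is a hitting time. Q-learning needs
$H^4$ in place of $H^3$, a loss that \citet{li2024} trace to overestimation by the
maximum. The proof of \eqref{eq:peng} reverses time in a stationary chain, which is
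not available when the policy reacts to the data. We ask which property of the data
makes the rate cubic, and whether the rate survives feedback.

For history-dependent policies, the answer is governed by a bound $\kappa$ on
$\KL(\pi_t\|b_t)$, where $\pi_t$ is the target policy and $b_t$ the behavior policy.
Suppose each entry receives a fraction $\mu$ of the updates in windows of length
$\tcov$. We show that \eqref{eq:peng} becomes
\begin{equation}\label{eq:rate}
 \tO\Bigl(\frac{\varrho H^3(1+H\kappa)}{\mu\varepsilon^2}
          +\tcov\sqrt{H(1+H\kappa)}\Bigr),
\end{equation}
where $\kappa$ may always be capped at a logarithm. There are three consequences.

First, a maximum in the update does not by itself make overestimation accumulate. An
agent that takes the action from which it bootstraps overestimates by no more than the
noise level of evaluating one fixed policy. For Q-learning, accumulation begins when
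the exploration rate exceeds $1/H$.

Second, the fourth power can occur without a maximum in the update. Evaluation of a
fixed policy stays cubic for every adaptive behavior within relative entropy $1/H$ of
the target. Beyond that threshold it can lose a factor $H\kappa$.

Third, trajectory order speeds up forgetting. Arbitrary asynchronous updates need
order $H$ sweeps of the table, and a stationary trajectory needs $\tO(1)$. On-policy
trajectories with a moving policy lie in between, at $\sqrt H$.

The proof rests on one observation. On-policy, the entry that is read at one step is
the entry that is written at the next. The increments of $\sum_x\exp(\lambda\,
\mathrm{error}(x))$ therefore telescope, whatever rule generates the trajectory.
Off-policy, Jensen's inequality bounds the failure of this cancellation by a relative
entropy.

\subsection{Related work}

\paragraph{Fixed behavior policies.}
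Table~\ref{table:comparison} lists the closest bounds. \citet{peng2026q} obtains an
additive hitting time for zero-initialized Q-learning. The statistical part of that
proof works entry by entry on visit clocks and is close in spirit to the quartic
endpoint of \eqref{eq:rate}. Our main contribution is the range below that endpoint,
together with the lower bounds. When both policies are fixed, \eqref{eq:peng} is
better than \eqref{eq:rate}. Section~\ref{sec:lower} shows that neither of its two
terms survives once the policies move.

\begin{table}[t]
\centering\small
\caption{Sufficient transition counts, with logarithms omitted.}
\label{table:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Method and source & Behavior & Transitions\\
\midrule
Weighted TD \citep{peng2026td} & fixed &
 $\varrho H^3/(\mu_{\min}\varepsilon^2)+\mathfrak h_\star$\\
Q-learning \citep{li2024} & fixed &
 $H^4/(\mu_{\min}\varepsilon^2)+Ht_{\rm mix}/\mu_{\min}$\\
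Q-learning from zero \citep{peng2026q} & fixed &
 $H^4/(\mu_{\min}\varepsilon^2)+\mathfrak h_\star$\\
Weighted TD (Corollary~\ref{cor:sample}) & adaptive & equation \eqref{eq:rate}\\
Q-learning (Corollary~\ref{cor:sample}) & adaptive &
 $H^4/(\mu\varepsilon^2)+H\tcov$\\
SARSA, overestimation only (Corollary~\ref{cor:sample}) & adaptive &
 $H^3/(\mu\varepsilon^2)+\sqrt H\,\tcov$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Changing policies.}
\citet{singh2000} prove asymptotic convergence of SARSA. The finite-sample bounds of
\citet{zou2019} assume Lipschitz policy updates and uniform ergodicity.
\citet{nanda2025} and \citet{singh2026} treat Q-learning with time-varying
exploration, with higher powers of $H$. Bounds in terms of a cover time go back to
\citet{evendar2003}; that of \citet{li2022} has order $\tcov H^5/\varepsilon^2$. We
know of no earlier cubic bound for the plain update that allows the policy to depend
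arbitrarily on the table.

\paragraph{Overestimation and adaptive sampling.}
Maximization bias was described by \citet{thrun1993} and motivated double Q-learning
\citep{hasselt2010}. Greedy sampling is known to create an opposite bias in bandit
problems, called the hot stove effect \citep{denrell2001,nie2018}.
\citet{ostrovski2021} found experimentally that deep Q-learning deteriorates when it
does not generate its own data. Our results quantify how the two biases interact over
a long horizon. Their form resembles the information bounds on selection bias of
\citet{russo2020}.

\paragraph{Origins of the technique.}
Cancellation along a trajectory is used for squared losses by \citet{schapire1996} and
for sums of errors by \citet{jin2018}. Its stationary form is the nonexpansiveness
lemma of \citet{tsitsiklis1997}. We apply it to exponentials, which reaches the sup
norm and exposes the relative entropy. Lemma~\ref{lem:energy} is a form of the total
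variance argument \citep{azar2013}, and a quadratic certificate of this kind also
appears in \citet{peng2026q}. Section~\ref{sec:rounds} borrows the backward particle of
\citet{peng2026td}.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item We bound the sampling error of each entry by a discounted relative entropy,
with no assumption on how the data are collected (Theorem~\ref{thm:noise}).
\item We bound the number of rounds of coverage needed to forget the initial table
(Theorem~\ref{thm:forget}).
\item We prove matching lower bounds for the statistical term, for the overestimation
of Q-learning at each exploration rate, and for the number of rounds
(Theorems~\ref{thm:lb-eval}--\ref{thm:lb-rounds}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:setup} sets up the model and Section~\ref{sec:results} states the
upper bounds. Section~\ref{sec:conservation} proves the conservation inequality, which
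Sections~\ref{sec:noise} and~\ref{sec:forget} apply to the two sources of error.
Section~\ref{sec:ext} gives two extensions and Section~\ref{sec:lower} the lower
bounds. The appendix derives the corollaries.

\section{Problem Formulation}\label{sec:setup}

\subsection{A common form of the update}

Fix $\gamma\in(0,1)$ and a set $\gX$ of $d$ table entries. Write $e_x$ for the
coordinate vectors. Inequalities and squares of tables are entrywise, and a scalar
added to a table is added to each entry. The letters $c,C$ denote positive universal
constants.

\begin{assumption}[Data]\label{ass:data}
There is a filtration $(\gF_t)_{t\ge0}$, with conditional expectations $\E_t$. The
table $Q_0\in[0,H]^{\gX}$ is $\gF_0$-measurable and the entry $X_t\in\gX$ is
$\gF_t$-measurable. The reward $R_t\in[0,1]$, the weight $W_t\in[0,\varrho]$ and the
probability vector $\nu_t$ on $\gX$ are $\gF_{t+1}$-measurable, and $\E_tW_t=1$.
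\end{assumption}

For a constant step size $0<\eta\le1/\varrho$, the update is
\begin{equation}\label{eq:update}
 Q_{t+1}=Q_t+\eta W_t\bigl(R_t+\gamma\nu_t^\top Q_t-Q_t(X_t)\bigr)e_{X_t}.
\end{equation}
It preserves $[0,H]^{\gX}$. Define
\[
 r_t=\E_t[W_tR_t],\qquad p_t=\E_t[W_t\nu_t],\qquad q_t=\E_t[e_{X_{t+1}}],\qquad
 \gL_tV=\gamma p_t^\top V-V(X_t).
\]
Thus $p_t$ is the law of the entry that is read, and $q_t$ is the law of the entry that
is written next.

\subsection{Markov decision processes and policies}\label{sec:algorithms}

Consider a finite Markov decision process with rewards in $[0,1]$. Each action is
drawn from a behavior distribution $b_t$, and the update refers to a target
distribution $\pi_t$. Both may depend on everything observed before the draw. Whenever
ratios are used, we assume $\pi_t\le\varrho b_t$. Otherwise $\varrho=1$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Weighted TD learning of state values} has $X_t=S_t$,
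$W_t=\pi_t(A_t)/b_t(A_t)$ and $\nu_t=e_{S_{t+1}}$.
\item For action values, $X_t=(S_t,A_t)$, and $b_t,\pi_t$ refer to the action at
$S_{t+1}$. \emph{Weighted TD learning} has $W_t=\pi_t(A_{t+1})/b_t(A_{t+1})$ and
$\nu_t=e_{X_{t+1}}$. \emph{SARSA} is the case $\pi_t=b_t$.
\item \emph{Expected SARSA} has $W_t=1$ and $\nu_t=\sum_a\pi_t(a)e_{(S_{t+1},a)}$.
\emph{Q-learning} is the case where $\pi_t$ is a point mass at a maximizer of
$Q_t(S_{t+1},\cdot)$. It has \emph{exploration rate} $\beta$ if $b_t$ selects this
action with probability at least $1-\beta$.
\end{itemize}
In each case, data processing and convexity of relative entropy give
\begin{equation}\label{eq:dp}
 \KL(p_t\|q_t)\le\E_t\KL(\pi_t\|b_t).
\end{equation}
We write $Q^\pi$ for the value table of a stationary policy, of either type, and
$Q^\star$ for the optimal action values.

\subsection{Error propagation and coverage}

Fix a time limit $T\ge1$ and $0<\delta<1$, and put
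\[
 L=\log\frac{12(d+T)^2}{\delta},\qquad \kappa_t=\min\{\KL(p_t\|q_t),L\}.
\]
Two auxiliary tables are driven by the same entries and policies as the algorithm:
\begin{align*}
 \bar Q_{t+1}&=\bar Q_t+\eta(r_t+\gL_t\bar Q_t)e_{X_t},&\bar Q_0&=Q_0,\\
 D_{t+1}&=D_t+\eta(\kappa_t+\gL_tD_t)e_{X_t},&D_0&=0.
\end{align*}
The first replaces each sampled backup by an exact one, so $Q_t-\bar Q_t$ is the
\emph{sampling error}. The second accumulates the discounted relative entropy along
target trajectories. By induction, $0\le\bar Q_t\le H$ and
\begin{equation}\label{eq:Drange}
 0\le D_t\le\min\{H,t\}\max_{s<t}\kappa_s\qquad(t\ge1).
\end{equation}
The matrix $B_t$ defined by $B_tV=V+\eta(\gL_tV)e_{X_t}$ is nonnegative, with row sums
at most one. We write $\Pi_{t,s}=B_{t-1}\cdots B_s$.

Given a quota $n$, let $T_0=0$, and let $T_{k+1}$ be the first $t$ such that every
entry appears at least $n$ times among $X_{T_k},\dots,X_{t-1}$. The intervals
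$[T_k,T_{k+1})$ are the \emph{rounds}, and $k_t=\max\{k:T_k\le t\}$ counts them. The
next assumption is used only to convert rounds into time.

\begin{assumption}[Coverage]\label{ass:cover}
There are an integer $\tcov$ and $\mu\ge1/\tcov$ with the following property. For each
$t$, with conditional probability at least $1/2$ given $\gF_t$, every entry appears at
least $\mu\tcov$ times among $X_t,\dots,X_{t+\tcov-1}$.
\end{assumption}

\section{Main Results}\label{sec:results}

Throughout Sections~\ref{sec:results}--\ref{sec:ext}, Assumption~\ref{ass:data} holds
and
\begin{equation}\label{eq:step}
 0<\eta\le\frac1{768\varrho HL}.
\end{equation}

\subsection{Sampling error}

\begin{theorem}[Sampling error under arbitrary adaptation]\label{thm:noise}
With probability at least $1-\delta$, for all $t\le T$ and $x\in\gX$,
\[
 |Q_t(x)-\bar Q_t(x)|\le60H\sqrt{\varrho\eta\bigl(L+D_t(x)\bigr)}.
\]
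\end{theorem}

For on-policy updates $D_t=0$, however the policy changes. Exact backups never
overshoot $Q^\star$, which gives the following consequence.

\begin{corollary}[Overestimation]\label{cor:over}
Let $Q_0\le Q^\star$. For SARSA with any history-dependent policy, with probability at
least $1-\delta$,
\[
 Q_t\le Q^\star+60H\sqrt{\eta L}\qquad(t\le T).
\]
For Q-learning with exploration rate $\beta\le1/2$, with probability at least
$1-\delta$,
\[
 Q_t\le Q^\star+60H\sqrt{\eta(L+2\beta H)}\qquad(t\le T).
\]
\end{corollary}

The corollary does not require any entry to be visited.

\subsection{Initialization and sample complexity}

Suppose now that $\KL(p_t\|q_t)\le\kappa$ almost surely for all $t$, where
$\kappa=\infty$ is allow. Define
\begin{equation}\label{eq:params}
 \gK=L+H\min\{\kappa,L\},\qquad M=\lceil6\sqrt{H\gK}\,\rceil,\qquad
 n=\Bigl\lceil\frac{8H}{\eta M}\Bigr\rceil.
\end{equation}
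Use rounds with quota $n$, and call $[T_{iM},T_{(i+1)M})$ a \emph{block}. Let $j(s,t)$
be the number of blocks contained in $[s,t)$.

\begin{theorem}[Forgetting]\label{thm:forget}
With probability at least $1-\delta$,
\[
 \|\Pi_{t,s}\|_{\infty\to\infty}\le2^{-j(s,t)}\qquad(0\le s\le t\le T).
\]
\end{theorem}

\begin{corollary}[Sample complexity]\label{cor:sample}
Let Assumption~\ref{ass:cover} hold and $0<\varepsilon\le1$. Take
$\eta=\varepsilon^2/(14400\varrho H^2\gK)$, and suppose that
\[
 T\ge C\Bigl(\frac{\varrho H^3\gK}{\mu\varepsilon^2}
       +\tcov\bigl(\sqrt{H\gK}+L\bigr)\Bigr)\log\frac{2H}\varepsilon.
\]
With probability at least $1-5\delta$, the following hold for all $T/2\le t\le T$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item For each method of Section~\ref{sec:algorithms} with a fixed target policy $\pi$,
$\norm{Q_t-Q^\pi}\le\varepsilon$.
\item For each action-value method with arbitrary target policies,
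$Q_t\le Q^\star+\varepsilon$.
\item For Q-learning with any behavior, taking $\kappa=\infty$,
$\norm{Q_t-Q^\star}\le\varepsilon$.
\end{enumerate}
\end{corollary}

\section{Conservation Along a Trajectory}\label{sec:conservation}

Consider first the update $z(X_t)\leftarrow(1-\eta)z(X_t)+\eta z(X_{t+1})$. For convex
$\psi$, it raises $\sum_x\psi(z(x))$ by at most
$\eta[\psi(z(X_{t+1}))-\psi(z(X_t))]$. Hence $\sum_x\psi(z(x))-\eta\psi(z(X_t))$ is
nonincreasing along every trajectory. The next lemma adds discounting, noise and
off-policy reads. It also lets the weight of an entry grow as the entry is visited,
which forces progress in each round.

\begin{lemma}[Conservation inequality]\label{lem:conservation}
Let $n,M\ge1$ be integers, $0\le a\le n/2$ and $h\ge0$. Let $z_t$ be adapted tables
such that $z_{t+1}=z_t+\eta\xi_te_{X_t}$, $|\eta\xi_t|\le1/2$, and
\begin{equation}\label{eq:hyp}
 \E_t[\xi_t+3\eta\xi_t^2]+\kappa_t\le\gL_tz_t+h/H.
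\end{equation}
Put
\[
 \theta=h+H\Bigl(\frac{a^2}2+\frac{2a}{n\eta}+\eta\Bigr),
\]
and let $z^\star\ge\theta+aM$ be a constant with $z_0\le z^\star$. Then, with
probability at least $1-\delta/(2(d+T))$,
\[
 z_t+a\min\{k_t,M\}\le z^\star+L\qquad(t\le T).
\]
\end{lemma}

\begin{proof}\leavevmode
\paragraph{The potential.}
Write $\hat k_t=\min\{k_t,M\}$, and let $N_t(y)$ count the visits to $y$ during
$[T_{k_t},t)$. Put $\ell_t(y)=k_t+\min\{1,N_t(y)/n\}$ if $k_t<M$, and $\ell_t(y)=M$
otherwise. Then $\hat k_t\le\ell_t\le\min\{\hat k_t+1,M\}$. At time $t$ only
$\ell_t(X_t)$ can change, and it grows by at most $1/n$. This is also true at the end
of a round, when all other entries have already met the quota. Define
\[
 \psi_t(y)=e^{z_t(y)+a\ell_t(y)},\qquad
 \Phi_t=\sum_y\psi_t(y)-\gamma\eta\,e^{z_t(X_t)+a\hat k_t}.
\]
Since $\eta\le1/2$, we have $\Phi_t\ge\frac12\sum_y\psi_t(y)$.

\paragraph{One step.}
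Abbreviate $x=X_t$, $z=z_t$, $\xi=\xi_t$, and $s=a(\ell_t(x)-\hat k_t)\in[0,a]$. The
inequality $e^y\le1+y+y^2$ for $y\le1$ gives
\[
 \psi_{t+1}(x)-\psi_t(x)\le\psi_t(x)\bigl(e^{\eta\xi+a/n}-1\bigr)
 \le\psi_t(x)\bigl(\eta\xi+2\eta^2\xi^2+2a/n\bigr).
\]
Whether or not $X_{t+1}=x$, we have
$e^{z_{t+1}(X_{t+1})}\ge e^{z(X_{t+1})}-\eta|\xi|e^{z(x)}$. Using also
$\hat k_{t+1}\ge\hat k_t$ and $|\xi|\le\xi^2+1$, we obtain
\begin{equation}\label{eq:onestep}
 \frac{\Phi_{t+1}-\Phi_t}{\eta\psi_t(x)}
 \le\xi+3\eta\xi^2+\frac{2a}{n\eta}+\eta
   +\gamma e^{-s}\bigl(1-e^{z(X_{t+1})-z(x)}\bigr).
\end{equation}

\paragraph{The entropy defect.}
Put $\tilde q(y)=q_t(y)+1/T$. Then $\sum_yp_t(y)\log(p_t(y)/\tilde q(y))$ is at most
$\KL(p_t\|q_t)$ and at most $\log T$, so it is at most $\kappa_t$. Jensen's inequality
under $p_t$ gives
\[
 e^{-s}\sum_y\tilde q(y)e^{z(y)-z(x)}
 \ge\exp\bigl(p_t^\top z-z(x)-\kappa_t-s\bigr)
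 \ge1+p_t^\top z-z(x)-\kappa_t-s.
\]
Since $e^{-s}-1+s\le a^2/2$, the last term of \eqref{eq:onestep} has conditional mean
at most
\[
 -\gamma\bigl(p_t^\top z-z(x)\bigr)+\kappa_t+\frac{a^2}2
 +\frac{\sum_y\psi_t(y)}{T\psi_t(x)}.
\]
Now use \eqref{eq:hyp}. The terms $\gamma p_t^\top z$ cancel, leaving
\[
 \E_t\Phi_{t+1}-\Phi_t
 \le\frac\eta H\psi_t(x)\bigl(\theta-z(x)\bigr)+\frac\eta T\sum_y\psi_t(y)
 \le e^{z^\star}+\frac{\Phi_t}T.
\]
The second inequality uses $e^y(\theta-y)\le e^\theta$ and $\ell_t\le M$.

\paragraph{The tail.}
It follows that $(1+1/T)^{-t}\Phi_t+(T-t)e^{z^\star}$ is a nonnegative supermartingale
for $t\le T$. Its initial value is at most $(d+T)e^{z^\star}$. If the conclusion fails
at time $t$, its value then exceeds $e^{z^\star+L}/(2e)$. By the maximal inequality,
this has probability at most $2e(d+T)e^{-L}\le\delta/(2(d+T))$.
\end{proof}

The growing weights cost $a^2$ per step, rather than $a$. This is the source of the
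square root in the number of rounds. To absorb the term $\xi_t^2$ in \eqref{eq:hyp},
we use the square of the table.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $V$ be a bounded $\gF_t$-measurable table. Let $R$ be bounded, $\nu$ a random
probability vector and $0\le W\le\varrho$, with $\E_t[W\nu]=p_t$. Put
$u=R+\gamma\nu^\top V-V(X_t)$ and $V^+=V+\eta Wu\,e_{X_t}$. Then
\[
 \eta^{-1}\E_t\bigl[V^+(X_t)^2-V(X_t)^2\bigr]
 \le\gL_t(V^2)+H\E_t[WR^2]-\tfrac12\E_t[Wu^2].
\]
\end{lemma}

\begin{proof}
Write $v=V(X_t)$. The number $v+u=(1-\gamma)HR+\gamma\nu^\top V$ is a convex
combination, so $(v+u)^2\le HR^2+\gamma\nu^\top(V^2)$. Since $\eta W\le1/2$,
\[
 \eta^{-1}\bigl((v+\eta Wu)^2-v^2\bigr)\le W\bigl(2vu+\tfrac12u^2\bigr)
 =W\bigl((v+u)^2-v^2-\tfrac12u^2\bigr).
\]
Take conditional expectations and use $\E_tW=1$.
\end{proof}

\section{Forward-Time Analysis of the Sampling Error}\label{sec:noise}

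\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Fix a sign and a number $h\in[L,4HL]$. Put
\[
 \lambda=\frac1H\sqrt{\frac h{192\varrho\eta}},\qquad \omega=96\lambda\varrho\eta.
\]
Then $2\lambda\omega H^2=h$, and $2\omega H=\sqrt{192\varrho\eta h}\le1$ by
\eqref{eq:step}. We apply Lemma~\ref{lem:conservation} with $a=0$ to
$z_t=z_t'+z_t''$, where
\[
 z_t'=\lambda\bigl[\pm(Q_t-\bar Q_t)+\omega(Q_t^2+\bar Q_t^2)\bigr],\qquad
 z_t''=-2D_t+\frac{D_t^2}{2HL}.
\]
Write $\eta\xi'$ and $\eta\xi''$ for their increments at $X_t$.

\paragraph{The noise term.}
Let $u=R_t+\gamma\nu_t^\top Q_t-Q_t(X_t)$ and $\bar u=r_t+\gL_t\bar Q_t$, both in
$[-H,H]$. Put $v=\E_t[W_tu^2]+\bar u^2$. Since $2\omega H\le1$,
\[
 |\xi'|\le2\lambda(W_t|u|+|\bar u|),\qquad
 \E_t\xi'^2\le8\lambda^2\varrho v,\qquad
 |\eta\xi'|\le4\lambda\varrho\eta H\le\tfrac14.
\]
We have $\E_t[W_tu]-\bar u=\gL_t(Q_t-\bar Q_t)$. Apply Lemma~\ref{lem:energy} to $Q_t$,
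and to $\bar Q_t$ with $(W,R,\nu)=(1,r_t,p_t)$. This gives
\[
 \E_t\xi'\le\gL_tz_t'+2\lambda\omega H-\tfrac12\lambda\omega v.
\]
By the choice of $\omega$, $6\eta\E_t\xi'^2\le\frac12\lambda\omega v$. Therefore
\begin{equation}\label{eq:first}
 \E_t[\xi'+6\eta\xi'^2]\le\gL_tz_t'+h/H.
\end{equation}

\paragraph{The entropy term.}
Let $w=\kappa_t+\gL_tD_t\in[-HL,HL]$. Since $0\le D_t\le HL$, we have $|\xi''|\le2|w|$
and $|\eta\xi''|\le1/4$. Lemma~\ref{lem:energy} with $(W,R,\nu)=(1,\kappa_t,p_t)$ gives
\[
 \xi''\le\gL_tz_t''-2\kappa_t+\frac{\kappa_t^2}{2L}-\frac{w^2}{4HL}.
\]
As $\kappa_t\le L$ and $24\eta\le1/(4HL)$, it follows that
\begin{equation}\label{eq:second}
 \xi''+6\eta\xi''^2+\kappa_t\le\gL_tz_t''.
\end{equation}

\paragraph{Conclusion.}
Adding \eqref{eq:first} and \eqref{eq:second} gives \eqref{eq:hyp}. Also $z_0\le h$
and $\theta\le h+1$, so we may take $z^\star=h+1$. Outside an event of probability
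$\delta/(2(d+T))$,
\[
 \pm\lambda(Q_t-\bar Q_t)\le z_t+2D_t\le h+2(L+D_t)\qquad(t\le T).
\]
Use both signs and the values $h=2^iL$ with
$0\le i\le\lceil\log_2(1+\min\{H,T\})\rceil$. There are at most $T+1$ such values, all
in $[L,4HL]$, so the total failure probability is at most $\delta$. By
\eqref{eq:Drange}, for each $t$ and $x$ one of them satisfies
$L+D_t(x)\le h\le2(L+D_t(x))$. For that value,
\[
 |Q_t(x)-\bar Q_t(x)|\le\frac{3h}\lambda=3H\sqrt{192\varrho\eta h}
 \le60H\sqrt{\varrho\eta(L+D_t(x))}.\qedhere
\]
\end{proof}

\section{Forgetting the Initial Table}\label{sec:forget}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
We begin with the first block. Let $U_t=\Pi_{t,0}\ind\in[0,1]^{\gX}$. Because
$\Pi_{t,0}$ is nonnegative, its norm equals $\norm{U_t}$. Put
\[
 z_t=8\gK\bigl(U_t+\tfrac12U_t^2\bigr),\qquad a=\frac{8\gK}M,\qquad
 h=H\min\{\kappa,L\}.
\]
Since $\gK\le2HL$, \eqref{eq:step} gives $384\eta\gK\le1$.

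Let $u=\gL_tU_t\in[-1,1]$. The increment of $z_t$ satisfies $|\xi_t|\le16\gK|u|$, so
$|\eta\xi_t|\le1/2$ and $3\eta\xi_t^2\le2\gK u^2$. Lemma~\ref{lem:energy} with
$(W,R,\nu)=(1,0,p_t)$ gives $\xi_t\le\gL_tz_t-2\gK u^2$. Since $\kappa_t\le h/H$,
condition \eqref{eq:hyp} holds.

By \eqref{eq:params}, $a/n\le\eta\gK/H\le1/2$, and
\[
 h+H\eta\le\gK,\qquad
 \frac{Ha^2}2=\frac{32H\gK^2}{M^2}\le\gK,\qquad
 \frac{2Ha}{n\eta}=\frac{16H\gK}{Mn\eta}\le2\gK.
\]
Thus $\theta+aM\le12\gK$. As $z_0=12\gK$, we may take $z^\star=12\gK$. Outside an event
of probability $\delta/(2(d+T))$, if $T_M\le T$ then
\[
 z_{T_M}\le12\gK+L-8\gK\le5\gK.
\]
This says $U_{T_M}+U_{T_M}^2/2\le5/8$, that is, $U_{T_M}\le1/2$.

Each $T_{iM}$ is a stopping time, and the hypotheses hold for the process shifted to
it. The same bound therefore applies to every block, conditionally on its start. At
most $T$ blocks end by time $T$. A union bound shows that, with probability at least
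$1-\delta$, the product over each of them has norm at most $1/2$. All remaining factors
$B_t$ have norm at most one.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Tracking a moving value function}

Assumption~\ref{ass:data} does not require a Markov or stationary environment. The two
theorems therefore also apply to a critic whose actor keeps learning, and to an agent
whose opponents do.

\begin{proposition}[Tracking]\label{prop:track}
Let $F_t\in[0,H]^{\gX}$ be random tables with $r_t+\gL_tF_t=0$. In the setting of
Theorem~\ref{thm:forget}, with probability at least $1-2\delta$, for all $t\le T$,
\[
 \norm{Q_t-F_t}\le60H\sqrt{\varrho\eta\gK}+2^{-j(0,t)}H
  +\sum_{s=1}^t2^{-j(s,t)}\norm{F_s-F_{s-1}}.
\]
\end{proposition}

\begin{proof}
We have $\bar Q_{t+1}-F_{t+1}=B_t(\bar Q_t-F_t)+F_t-F_{t+1}$. Unroll this identity and
apply Theorem~\ref{thm:forget}. Then apply Theorem~\ref{thm:noise}, using
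$L+D_t\le\gK$.
\end{proof}

For an on-policy state-value critic, $F_t$ is the value of the current policy and
$\gK=L$. The noise term is then $60H\sqrt{\eta L}$ for every actor.

\subsection{Choosing the action after the update}

Q-learning is often implemented so that $A_{t+1}$ is, with probability at least
$1-\beta$, a maximizer $a_t^+$ of the updated row $Q_{t+1}(S_{t+1},\cdot)$. The tables
$Q_t$ and $Q_{t+1}$ differ in one entry, by at most $\eta H$. Hence
\[
 \max_aQ_t(S_{t+1},a)\le Q_t(S_{t+1},a_t^+)+\eta H.
\]
Let $\widetilde Q_t$ follow \eqref{eq:update} on the same data, from the same initial
table, with $\nu_t=e_{(S_{t+1},a_t^+)}$. Since $\gamma(\eta H^2+\eta H)\le\eta H^2$,
induction gives $Q_t\le\widetilde Q_t+\eta H^2$. The proof of
Corollary~\ref{cor:over} applies to $\widetilde Q_t$. The corollary thus holds for this
implementation with an extra term $\eta H^2$, which is at most $H\sqrt\eta$ when
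$\eta\le H^{-2}$.

\section{Lower Bounds and the Extent of Sharpness}\label{sec:lower}

In Sections~\ref{sec:lb-eval} and~\ref{sec:lb-over}, every policy has the same value
table $Q^\star$, and we write $\Delta_t=Q_t-Q^\star$. Both proofs use the
$1$-Lipschitz convex function $f_\sigma(y)=\sqrt{y^2+\sigma^2}$. Its second derivative
is at least $1/(12\sigma)$ on $[-2\sigma,2\sigma]$. Hence, for $|w|\le\sigma$,
\begin{equation}\label{eq:convex}
 f_\sigma(y+w)-f_\sigma(y)\ge f_\sigma'(y)w+\frac{w^2}{24\sigma}\ind\{|y|\le\sigma\}.
\end{equation}

\subsection{Adaptive behavior makes evaluation quartic}\label{sec:lb-eval}

Take two states, with rewards $1$ and $0$, and two identical actions. The state flips
with probability $1/H$ at each step. The target policy is uniform. The behavior policy
selects a maximizer of $Q_t(S_{t+1},\cdot)$ with probability $(1+\sqrt\kappa)/2$, and
the other action otherwise. For $\kappa\le1/4$ we have
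$\KL(\pi\|b_t)=-\frac12\log(1-\kappa)\le\kappa$ and $W_t\in[2/3,2]$.

The state chain ignores the actions, and each action has probability at least $1/4$.
So Assumption~\ref{ass:cover} holds with a universal $\mu$ and $\tcov=O(H)$. For any
\emph{fixed} behavior with these action probabilities, weighted TD learning needs only
$\tO(H^3/\varepsilon^2)$ transitions \citep[Section~7.2]{peng2026td}.

\begin{theorem}[The factor $H\kappa$ is necessary]\label{thm:lb-eval}
Let $H\ge40$, $0<\kappa\le1/4$ and $0<\varepsilon\le1$. Run weighted TD learning of
action values, or Expected SARSA, on this instance from $Q_0=0$, with any
$\eta\in(0,1/2]$. If
\[
 \PB\bigl(\norm{\Delta_t}\le\varepsilon\text{ for all }T\le t\le2T\bigr)\ge2/3,
\]
then $T\ge c\,\kappa H^4/\varepsilon^2$.
\end{theorem}

\begin{proof}\leavevmode
\paragraph{The range of step sizes.}
The two state values are $H/2\pm v$, where $2v=H/(1+2\gamma)\ge H/3$. While
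$\norm{\Delta_t}\le\varepsilon$, the TD error has magnitude at most $3$ without a flip,
and at least $\gamma H/3-3\ge H/4$ with one.

An update raises the largest entry by at most $2\eta$. Accuracy at time $T$ therefore
forces $\eta T\ge H/4$, and so $T\ge H/2$. The probability of no flip in the window is
$\gamma^T\le e^{-1/2}<2/3$. Some accurate path thus contains a flip, which moves an
entry by at least $\eta H/6$. Hence $\eta H\le12\varepsilon$.

Let $\tau$ be the first $t\ge T$ with $\norm{\Delta_t}>\varepsilon$, capped at $2T$.
Sums below run over $T\le t<\tau$. Put
\[
 N=\E[\tau-T]\ge\frac{H}{6\eta},\qquad G_t(s)=Q_t(s,1)-Q_t(s,2),\qquad
 \Gamma=\E\sum|G_t(S_t)|.
\]
An update has size at most $2\eta H\le24\varepsilon$. If $\tau>T$, then
$\norm{\Delta_t}\le25\varepsilon$ for all $T\le t\le\tau$. The boundary terms of the
telescoping sums below are therefore at most $C\varepsilon/\eta\le C\varepsilon N/H$.

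\paragraph{A difference between the actions pushes the table down.}
We have
\[
 \eta^{-1}\E_t[\ind^\top(\Delta_{t+1}-\Delta_t)]
 =\gamma\E_t\Delta_t(X_{t+1})-\Delta_t(X_t)-\gamma(q_t-p_t)^\top\Delta_t,
\]
and
\[
 (q_t-p_t)^\top\Delta_t=\tfrac12\sqrt\kappa\,\E_t|G_t(S_{t+1})|
 \ge\tfrac12\gamma\sqrt\kappa\,|G_t(S_t)|.
\]
If $X_{t+1}=X_t$, there was no flip. Thus for $t<\tau$,
$\gamma\Delta_t(X_{t+1})\le\Delta_{t+1}(X_{t+1})+6\eta+\varepsilon/H$. Summing, and
using $\eta\le12\varepsilon/H$, gives
\begin{equation}\label{eq:gapupper}
 \sqrt\kappa\,\Gamma\le C\varepsilon N/H.
\end{equation}

\paragraph{Noise keeps the actions apart.}
Take $\sigma=7\sqrt{\eta H}\ge2\eta H$, and let $w=G_{t+1}(S_t)-G_t(S_t)$. For
$t<\tau$,
\[
 |w|\le\sigma,\qquad |\E_tw|\le\eta\bigl(\tfrac12|G_t(S_t)|+3\varepsilon/H\bigr),
 \qquad \E_tw^2\ge\eta^2H/36.
\]
By \eqref{eq:convex}, the conditional mean increment of $\sum_sf_\sigma(G_t(s))$ is at
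least $\eta(c\sigma-|G_t(S_t)|-3\varepsilon/H)$. Summing gives
$c\sigma N\le\Gamma+C\varepsilon N/H$.

Together with \eqref{eq:gapupper}, this yields $\sqrt{\kappa\eta H}\le C\varepsilon/H$.
Finally $T\ge H/(4\eta)\ge c\kappa H^4/\varepsilon^2$.
\end{proof}

\subsection{Overestimation at each exploration rate}\label{sec:lb-over}

Let $1/H\le\beta\le1/2$ and $\alpha=1/(\beta H)$. The next instance has a decision
state $o$ and $\lceil1/\eta\rceil$ relay states, all with reward $1/2$. It also has two
outer states $+$ and $-$, with rewards $1$ and $0$. Only $o$ has two actions.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The safe action leads to a uniformly random relay.
\item The risky action leads to each outer state with probability $\alpha/2$, and
otherwise to a uniformly random relay.
\item A relay leads to $o$. An outer state leads to $o$ with probability $1/H$, and
otherwise stays in place.
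\end{itemize}
The values are $H/2$ at $o$ and at the relays. They are $H/2\pm v$ at the outer states,
with $v=H/(2(1+\gamma))$. The trajectory starts at $o$, and the behavior takes the
non-greedy action with probability $\beta$.

\begin{theorem}[Sharpness of the overestimation bound]\label{thm:lb-over}
There are universal $c_0,c>0$ with the following property. If $\eta\le c/H^2$ and
Q-learning starts from $Q_0=Q^\star$, then with probability at least $1/2$,
\[
 \max_{t\le\eta^{-3}}\max_x\Delta_t(x)>c_0H\sqrt{\eta\beta H}.
\]
\end{theorem}

This matches Corollary~\ref{cor:over} up to a constant when $\beta H\ge\log(1/\eta)$.

\begin{proof}
Put $\sigma=\sqrt{\eta H/\beta}\le H\sqrt\eta\le\sqrt c$. The threshold is
$\Lambda=c_0\beta H\sigma$. Let $\tau$ be the first time at which an entry of
$\Delta_t$ exceeds $\Lambda$, capped at $\lceil\eta^{-3}\rceil$. Sums run over
$t<\tau$. Let $I_t^{\rm s}$ and $I_t^{\rm r}$ indicate the safe and risky actions, and
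put $N=\E\sum I_t^{\rm r}$.

Each action at $o$ has probability at least $\beta$, conditionally on the past and on
$Q_t$. So the expected number of visits to $o$ is at most $N/\beta$, and the same
holds for the relays. The expected time in the outer states is $H$ times the expected
number of returns from them, hence at most $H\alpha N$. Therefore
\begin{equation}\label{eq:time}
 \E\tau\le3N/\beta.
\end{equation}

\paragraph{Non-greedy actions push the table up.}
Let $E_t=\max_a\Delta_t(S_t,a)$ and $g_t=E_t-\Delta_t(X_t)\ge0$. An update has size at
most $\eta H$, so
\[
 \eta^{-1}\E_t[\ind^\top(\Delta_{t+1}-\Delta_t)]
 \ge\gamma\E_tE_{t+1}-E_t+g_t-\eta H.
\]
Sum this inequality, using $E_t\le\Lambda$ for $t<\tau$ and \eqref{eq:time}. We get
\begin{equation}\label{eq:gsum}
 \E\sum g_t\le\Bigl(\frac\Lambda H+\eta H\Bigr)\E\tau+\frac{2dH}\eta
 \le3(c_0+\sigma)\sigma N+\frac{2dH}\eta.
\end{equation}

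\paragraph{The safe entry follows the relays.}
Let $\bar\Delta_t$ be the average error of the relays. Put
\[
 Y_t=\Delta_t(o,\mathrm{safe})-\gamma\bar\Delta_t,\qquad
 Z_t=\Delta_t(o,\mathrm{risky})-\gamma\bar\Delta_t.
\]
By induction, the errors of the safe action and of the relays are nonnegative. Before
$\tau$ they lie in $[0,\Lambda]$. A relay update therefore changes $\bar\Delta_t$ by at
most $\eta^2\Lambda$, and raises $Y_t^2$ by at most $3\eta^2\Lambda^2$. A safe update
replaces $Y_t$ by $(1-\eta)Y_t$ plus a centered term of size at most $\eta\Lambda$.
Since $Y_0=0$, summing the increments of $Y_t^2$ gives
$\E\sum I_t^{\rm s}Y_t^2\le3\eta\Lambda^2\E\tau$.

Replacing $I_t^{\rm s}$ by $I_t^{\rm r}$ costs at most a factor $1/\beta$. By
\eqref{eq:time} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Ysum}
 \E\sum I_t^{\rm r}|Y_t|\le3\sqrt\eta\,\Lambda N/\beta\le3c_0\sigma N.
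\end{equation}

\paragraph{The risky entry fluctuates.}
At a risky update before $\tau$, the increment $w$ of $Z_t$ satisfies
$|w|\le\eta H\le\sigma$ and
\[
 \E_tw\le\eta(-Z_t+\alpha\Lambda)=\eta(-Z_t+c_0\sigma).
\]
If $|Z_t|\le\sigma$, a transition to the state $-$ has TD error at most
$-\gamma v+\Lambda+\sigma\le-H/12$. In that case
$\E_tw^2\ge(\alpha/2)(\eta H/12)^2=\eta\sigma^2/288$.

Let $f(y)=f_\sigma(y)-2y$, so that $-3\le f'\le-1$. Write $Z_t^\pm$ for the positive
and negative parts, and put $c_1=1/(24\cdot288)$. By \eqref{eq:convex}, the conditional
mean increment of $f(Z_t)$ is at least
\[
 \eta\bigl(Z_t^+-3Z_t^--3c_0\sigma+c_1\sigma\ind\{|Z_t|\le\sigma\}\bigr)
 \ge\eta\bigl((c_1-3c_0)\sigma-4Z_t^-\bigr).
\]
A relay update changes $f(Z_t)$ by at most $3\eta^2\Lambda$, and
$f(Z_\tau)-f(Z_0)\le3H$. Since $3\eta\Lambda\E\tau\le9c_0\sigma N$, summing gives
\begin{equation}\label{eq:Zsum}
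 4\,\E\sum I_t^{\rm r}Z_t^-\ge(c_1-12c_0)\sigma N-3H/\eta.
\end{equation}

\paragraph{Conclusion.}
At a risky update, $g_t=(Y_t-Z_t)^+\ge Z_t^--|Y_t|$. Combining
\eqref{eq:gsum}--\eqref{eq:Zsum} yields
\[
 (c_1/4-9c_0-3\sigma)\,\sigma N\le3dH/\eta.
\]
For $c_0=c_1/144$ and small $c$, the bracket is at least $c_1/8$. Now $d\le6/\eta$ and
$\beta\sigma\ge\sqrt\eta$, so \eqref{eq:time} gives
$\E\tau\le CH\eta^{-5/2}\le\eta^{-3}/2$. Markov's inequality completes the proof.
\end{proof}

\subsection{The number of rounds}\label{sec:rounds}

\begin{theorem}[Sharpness of the round count]\label{thm:lb-rounds}
Let $H$ exceed a universal constant, $0\le\kappa\le1/4$ and $0<\eta\le1/2$. For every
quota $n$ there are a Markov decision process with zero rewards and
$O(\sqrt H\log H)$ states, time-dependent policies with $\KL(\pi_t\|b_t)\le\kappa$ and
$\varrho\le2$, and a deterministic time $T$, such that weighted TD learning of state
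values from $Q_0=H\ind$ satisfies
\[
 k_T\ge\frac{c\sqrt{H(1+H\kappa)}}{\log H}\qquad\text{and}\qquad \E\norm{Q_T}\ge H/8.
\]
\end{theorem}

Since $n$ is arbitrary, additional visits cannot replace rounds. The construction
carries the initial error around a cycle and makes most of its visits on the opposite
side.

\begin{proof}\leavevmode
\paragraph{Construction.}
For a small universal $c_2>0$, put
\begin{gather*}
 \vartheta=\sqrt\kappa/3,\qquad \lambda=c_2\max\{\vartheta,H^{-1/2}\},\qquad
 m=\lceil2\lambda^{-1}\log(24H)\rceil+6,\\
 \bar s=2m/\eta-1,\qquad N=\lfloor H\bar s/2\rfloor.
\end{gather*}
A state $(i,l)$ consists of a position $i\in\mathbb Z_m$ and a lane $l\in\{1,2\}$. An
action names the next state. The trajectory is divided into stages, labeled
$s=N,N-1,\dots,1$ in chronological order. Stage $s$ goes from $(-s,l_s)$ to
$(-s+1,l_{s-1})$. The lanes are independent, with law $b=(1/3,2/3)$.

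The phase $\varphi(s)$ is the representative of $s+s/\bar s$ modulo $m$ in
$[-m/2,m/2)$. Let $\pi_s$ give lane $1$ probability $1/3-\vartheta$ if
$\varphi(s)\ge0$, and $1/3+\vartheta$ otherwise. Then
$\KL(\pi_s\|b)\le9\vartheta^2/2\le\kappa$ and $\pi_s\le2b$.

If $|\varphi(s)|<m/2-1$, the stage is \emph{ordinary}: it is one transition, with
target $\pi_s$. Otherwise it is a \emph{detour}. In a detour the trajectory visits both
states at its position $n$ times, in a fixed order, before moving on, and the target
equals the behavior. Let $T$ be the end of stage $1$.

Successive stages at one position have phases that differ by $m/\bar s\le1$ modulo
$m$. Any $\lceil2m\bar s\rceil$ consecutive stages therefore contain a detour at every
position. For large $H$ this gives $k_T\ge H/(8m)$, which is the first claim.

\paragraph{The mean table.}
Just before stage $s$, the entries at positions $i=-s$ and $i+1$ depend only on lanes
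with index at least $s+m-2$. They are thus independent of $(l_s,l_{s-1})$. An ordinary
stage acts on the mean table $U=\E Q$ by
\[
 U(i,l)\leftarrow(1-\eta b(l))U(i,l)+\gamma\eta b(l)\sum_{l'}\pi_s(l')U(i+1,l').
\]
A detour changes only the entries at position $i$, and leaves them nonnegative.

Unroll these relations backward. A particle starts at position $1$, in a lane drawn
from $\pi_0$, and reads the stages in the order $1,\dots,N$. It ignores stages that
begin at other positions. A detour at its position destroys it. At an ordinary stage
it jumps with probability $\eta b(l)$ to the next position, in a lane drawn from
$\pi_s$. If $J$ is its number of jumps, then
\begin{equation}\label{eq:particle}
 \E\norm{Q_T}\ge H\,\E[\gamma^J;\ \text{the particle is not destroyed}].
\end{equation}

\paragraph{Confinement.}
Treat all stages $s\ge1$ as ordinary for the moment. Jump $j$ occurs at stage
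$s_j=s_{j-1}+mG_j-1$, where $s_0=0$. Given the lane $l$, the variable $G_j\ge1$ is
geometric with mean $1/(\eta b(l))$. Put $\chi_j=s_j/\bar s-j$. Then
$\chi_j\equiv\varphi(s_j)\pmod m$, and
\[
 \chi_j-\chi_{j-1}=\frac m{2m-\eta}(\eta G_j-2).
\]
While $|\chi_{j-1}|<m/2$, this increment has conditional mean directed toward zero, of
magnitude at least $3\vartheta/4$. It has uniform exponential tails, because
$\PB(\eta G_j>y\mid l)\le e^{-(y-1)/3}$.

Taylor's formula and $|\sinh|\ge\cosh-1$ show that, up to the exit from $(-m/2,m/2)$,
the conditional mean of $\cosh(\lambda\chi_j)$ is at most
\[
 \bigl(1+C\lambda^2-\tfrac34\lambda\vartheta\bigr)\cosh(\lambda\chi_{j-1})+1
 \le(1+1/H)\cosh(\lambda\chi_{j-1})+1,
\]
provided $c_2$ is small. Also $\cosh(\lambda(m/2-3))\ge12H$. By the maximal inequality,
$|\chi_j|\le m/2-3$ for all $j\le H$, except with probability at most
$e(1+H)/(12H)\le1/2$.

On this event $s_{\lfloor H\rfloor}>N$, so $J\le H$. Each stage that the particle meets
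while waiting for jump $j$ has phase in $[\chi_{j-1}-1,\chi_j]$, and so is not a
detour. As $\gamma^H\ge1/4$, \eqref{eq:particle} gives $\E\norm{Q_T}\ge H/8$.
\end{proof}

\subsection{What the lower bounds cover}

The term $H^3/(\mu\varepsilon^2)$ is necessary for every estimator, already for fixed
on-policy data \citep[Section~8]{peng2026td}. The three theorems above concern the
update \eqref{eq:update} with a constant step size, and are not information-theoretic.
They use $\varrho\le2$ and bounded $\kappa$, so we do not claim that the product
$\varrho\kappa$ is sharp for large ratios. Theorem~\ref{thm:lb-eval} concerns accuracy
throughout a window, as guaranteed by Corollary~\ref{cor:sample}.
Theorem~\ref{thm:lb-rounds} lets the target policy move. It shows that
Theorem~\ref{thm:forget} is sharp, but does not settle the transient for a fixed target.

\section{Discussion}

The cubic rate of TD learning holds in two different situations. In one, both policies
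are fixed, and stationarity allows time to be reversed. In the other, the policies
agree, and the trajectory conserves an exponential potential. When the policies both
differ and adapt, the worst-case cost is the relative entropy $H\kappa$ accumulated over
one horizon. The same quantity controls the sampling error and the number of rounds.

For Q-learning, the improvement below $H^4$ is one-sided. A nearly greedy agent barely
overestimates. Our bound on its underestimation comes from a comparison with an optimal
policy, which may be far from its behavior. We therefore do not claim that reducing
exploration makes Q-learning minimax optimal. Function approximation and experience
replay are also outside our results. Uniform replay removes the link between the entry
read and the entry written next, on which the cancellation depends.

\appendix

\section{Proofs of the Corollaries}

Suppose a table $F$ satisfies $r_t+\gL_tF\le0$ for all $t$. Then
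$\bar Q_{t+1}-F\le B_t(\bar Q_t-F)$. Since the matrices are nonnegative,
\begin{equation}\label{eq:comparison}
 \bar Q_t-F\le\Pi_{t,0}(Q_0-F),
\end{equation}
with equality if $r_t+\gL_tF=0$ for all $t$. By the Bellman equations, $F=Q^\star$
satisfies the inequality for every action-value method. The table $F=Q^\pi$ satisfies
the equality when the target policy is a fixed $\pi$.

\begin{proof}[Proof of Corollary~\ref{cor:over}]
By \eqref{eq:comparison}, $\bar Q_t\le Q^\star$. By \eqref{eq:dp}, $\kappa_t=0$ for
SARSA, and $\kappa_t\le-\log(1-\beta)\le2\beta$ for Q-learning. Apply
Theorem~\ref{thm:noise} and \eqref{eq:Drange}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
The step size satisfies \eqref{eq:step}. Theorem~\ref{thm:noise} gives
$\norm{Q_t-\bar Q_t}\le\varepsilon/2$ for $t\le T$, with failure probability at most
$\delta$.

Put $J=\lceil\log_2(2H/\varepsilon)\rceil$. The first $T/2$ steps contain
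$w=\lfloor T/(2\tcov)\rfloor$ disjoint windows of length $\tcov$. Call a window
successful if it contains each entry at least $\mu\tcov$ times. By the
Azuma--Hoeffding inequality, at least $w/4$ windows succeed, except with probability
$e^{-w/8}\le\delta$. To complete $J$ blocks, it is enough to have
\[
 JM\Bigl\lceil\frac n{\mu\tcov}\Bigr\rceil
 \le J\Bigl(\frac{8H}{\eta\mu\tcov}+2M\Bigr)
\]
successful windows. This is at most $w/4$ when $C$ is large.
Theorem~\ref{thm:forget} then gives
$\|\Pi_{t,0}\|_{\infty\to\infty}\le\varepsilon/(2H)$ for $T/2\le t\le T$, with a further
failure probability $\delta$. Parts (i) and (ii) follow from \eqref{eq:comparison}.

For part (iii), the upper bound is (ii). For the lower bound, run Expected SARSA with a
fixed optimal target policy on the same data, from the same initial table. The update is
monotone and a maximum is at least an average, so the Q-learning table dominates this one
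at all times. Apply (i) to it with $\kappa=\infty$. This adds $2\delta$ to the failure
probability.
\end{proof}

\end{document}
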